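# Hyperrectangular Reachable Set Approximation Is Polylogarithmically Tight in Suitable Coordinates for Linear Systems with Real Spectrum and One Impaired Actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reachable set under diminished control authority can be approximated by slimming the nominal reachable set with a hyperrectangle. This work asks how conservative that operation must be when the coordinates may be chosen freely. Consider an $n$-dimensional linear time-invariant system with real eigenvalues, in which one actuator loses a fraction $\epsilon$ of its range. For each horizon, we show that there are coordinates in which slimming retains every state that is reachable after a loss of $C\epsilon\log^3(2n)$, with $C$ an absolute constant. The underlying theorem is that every $n$-dimensional weak Chebyshev subspace of $L^1$ lies within Banach–Mazur distance $C\log^3(2n)$ of $\ell_1^n$. If the system is controllable from the impaired actuator, every ellipsoid loses a factor of order at least $\sqrt n/\log^3(2n)$. For a chain of integrators, hyperrectangles lose an exponential factor in the original coordinates, and a factor of order at least $\sqrt{\log n}$ in any coordinates. With oscillatory modes, or with two impaired actuators, they can lose nearly $\sqrt n$ in all coordinates. The upper bound is an existence result, and its constant is large.

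## I. Introduction

Reachable sets are usually handled through simpler sets, such as ellipsoids, zonotopes and hyperrectangles [2]. Hyperrectangles are the cheapest of these, since each coordinate can be treated separately, but they can be very conservative.

El-Kebir, Pirosmanishvili and Ornik [1] use hyperrectangles to update a precomputed reachable set after a fault. They bound the deviation between nominal and off-nominal trajectories in each coordinate, and slim the nominal set by that bound. In their five-dimensional linear examples, one of them lower triangular, hyperrectangles outperform balls. They suggest state-space transformations as a way of tightening the method.

In this work, we ask how much such transformations can achieve as the dimension grows. We measure *conservatism* as the factor by which slimming overstates the fault. Our results for linear time-invariant systems are as follows.

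| System | Impaired actuators | Slimming set | Conservatism |
|---|---|---|---|
| Any with real spectrum | one | best hyperrectangle | $\le C\log^3(2n)$ |
| The same, controllable from that actuator | one | any ellipsoid | $\ge c\sqrt n/\log^3(2n)$ |
| Integrator chain | one | axis-aligned hyperrectangle | $\ge c(3+2\sqrt2)^n/n$ |
| Integrator chain | one | any hyperrectangle | $\ge c\sqrt{\log n}$ |
| A bank of oscillators | one | any hyperrectangle | $\ge c\sqrt n$ |
| Integrator chain with a suitable second input | two | any hyperrectangle | $\ge c_\delta n^{1/2-\delta}$ |

The first row covers all lower triangular systems, with any number of unimpaired inputs. The bound does not depend on the horizon or on the size of the coefficients.

The best conservatism is the Banach–Mazur distance from a certain zonoid to the cube. General bounds on that distance are powers of $n$ [4], [5], necessarily so, since the ball is at distance $\sqrt n$. Practical methods for enclosing zonotopes in parallelotopes are compared in [3]. Reis and Rothvoss [6] approximate every zonotope within a constant factor using $O(n)$ generators, but a change of coordinates allows only $n$. The closest earlier results known to us concern special function spaces. Lacunary real exponentials span a copy of $\ell_1$ [7], and interpolation gives logarithmic bounds for polynomials (see [8, Ch. X] and, for the uniform norm, [9]). We know of no subpolynomial bound covering all real spectra.

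The proof draws on several existing ideas: determinantal identities for totally positive matrices [10], maximal-volume approximation [11], alternating separators [12], multiscale bases built from local kernels [13], and change of density [14]. We prove the versions that we need.

Section II states the problem. Section III proves the upper bound. Section IV gives the three examples, and Section V concludes. The Appendix treats time-varying cascades.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm or an operator norm, and $\|\cdot\|_1$ for the norm of $\ell_1^N$ or $L^1[0,T]$. For vector-valued functions, the $L^1$ norms of the components are added. We set $[N]=\{1,\dots,N\}$ and $\mathrm D=d/dt$. The letters $c,C$ denote positive absolute constants. The Minkowski sum is $\oplus$, the *slimming* of $K$ by $P$ is $K\ominus P=\{x:x+P\subseteq K\}$, and $h_K$ is the support function of $K$.

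A *hyperrectangle* is a set $M\prod_{i=1}^n[-\rho_i,\rho_i]$ with $M$ invertible and $\rho_i\ge0$. It is *axis-aligned* if $M=\mathrm{Id}$. A matrix is *totally nonnegative* (*totally positive*) if all its minors are nonnegative (positive).

### A. Problem Statement

Consider the system

$$\dot x=Ax+Bu+B'v+d(t),\qquad x(0)\in\mathscr X_0\subseteq\mathbb R^n. \tag{1}$$

Here $u\in[-1,1]^m$ collects the inputs subject to impairment, and $v\in\mathscr V$ collects the others. The sets $\mathscr X_0,\mathscr V$ are nonempty, compact and convex, $d$ is integrable, and $B\ne0$.

Fix $T>0$. For $\epsilon\in[0,1]$, let $\mathbb X_\epsilon$ be the reachable set at time $T$ when $u$ is confined to $[-1+\epsilon,1-\epsilon]^m$. These sets are compact and convex, and

$$\mathbb X_0=\mathbb X_\epsilon\oplus\epsilon Z,\qquad Z=\{z(u):u(t)\in[-1,1]^m\},\qquad z(u)=\int_0^Te^{At}Bu(t)\,dt, \tag{2}$$

where the input in $z(u)$ is written in reversed time.

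**Definition 1 (Conservatism).** A compact convex set $P=-P$ is a *deviation bound* if $\mathbb X_0\subseteq\mathbb X_\epsilon\oplus\epsilon P$ for all $\epsilon\in[0,1]$. Its *conservatism* is the infimum of the $\kappa\ge1$ such that

$$\mathbb X_{\kappa\epsilon}\subseteq\mathbb X_0\ominus\epsilon P\subseteq\mathbb X_\epsilon\qquad\text{for all }\epsilon\in[0,1/\kappa]. \tag{3}$$

The slimmed set used in [1], $\mathbb X_0\setminus(\partial\mathbb X_0\oplus\epsilon P)$, is the interior of the middle set in (3). We place no restriction on how $P$ is obtained offline.

**Problem 1.** Let $\kappa^*$ be the infimal conservatism of a hyperrectangular deviation bound. Determine how $\kappa^*$ grows with $n$.

By (2) and the cancellation law for sums of compact convex sets, $P$ is a deviation bound exactly when $Z\subseteq P$. The right inclusion in (3) then holds. The left inclusion holds exactly when $P\subseteq\kappa Z$. We therefore seek hyperrectangles with $Z\subseteq P\subseteq\kappa Z$.

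### B. Switching Functions

Let $X$ be the space of *switching functions* $f_p(t)=B^{\mathsf T}e^{A^{\mathsf T}t}p$, $p\in\mathbb R^n$. Then $h_Z(p)=\|f_p\|_1$.

**Definition 2 ($\beta$-pair).** Let $\mathcal L$ be $L^1[0,T]$ or $\ell_1^N$, and let $Y\subseteq\mathcal L$ have dimension $n'$. A *$\beta$-pair* for $Y$ consists of linear maps $F:\ell_1^{n'}\to Y$ and $U:\mathcal L\to\ell_1^{n'}$ with $UF=\mathrm{Id}$ and $\|F\|\|U\|\le\beta$.

**Lemma 1.** *Let $m=1$, and let $X$ have a $\beta$-pair. Then there are functions $u_1,\dots,u_{n'}$ with $\sum_j|u_j|\le\beta$ a.e. such that $P=\{\sum_j\alpha_jz(u_j):|\alpha_j|\le1\}$ is a hyperrectangle and $Z\subseteq P\subseteq\beta Z$.*

*Proof.* Normalize $\|F\|=1$ and write $(Uf)_j=\int_0^Tfu_j$. Then $\operatorname{ess\,sup}\sum_j|u_j|=\|U\|\le\beta$, and $p^{\mathsf T}z(u_j)=(Uf_p)_j$. The map $p\mapsto Uf_p$ is onto, so the $z(u_j)$ are linearly independent. Finally, $h_P(p)=\|Uf_p\|_1$ lies between $\|f_p\|_1$ and $\beta\|f_p\|_1$, because $f_p=FUf_p$. ∎

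**Definition 3.** An $n$-dimensional space of continuous real functions on $[0,T]$, or of vectors indexed by $[N]$, is *weak Chebyshev* if no member $f$ has points $t_0<\dots<t_n$ with $f(t_{i-1})f(t_i)<0$ for all $i$.

The next lemma is classical [15].

**Lemma 2.** *If all roots $\lambda$ of a real polynomial $\chi$ satisfy $|\operatorname{Im}\lambda|\le\pi/T$, then $\ker\chi(\mathrm D)$ is weak Chebyshev on $[0,T]$.*

*Proof.* On $(0,T)$, the operator $\chi(\mathrm D)$ is a product of real first-order operators with smooth coefficients, since

$$(\mathrm D-a)^2+\omega^2=(\mathrm D-a+\omega\cot\omega t)(\mathrm D-a-\omega\cot\omega t).$$

By Rolle's theorem, each factor lowers the number of zeros by at most one. A nonzero solution of a homogeneous first-order equation has no zeros. By induction, a nonzero member of $\ker\chi(\mathrm D)$ has fewer than $\deg\chi$ zeros in $(0,T)$. ∎

We use three further classical facts.

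- **Gantmacher–Krein** [16, Thm. 1.1(i)]. If the columns of an $N\times n$ matrix form a basis of a weak Chebyshev space, then its nonzero $n\times n$ minors have the same sign.
- **Whitney** [10]. Every totally nonnegative matrix is a limit of totally positive matrices.
- **Auerbach** [17]. Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

## III. Main Results

We first show that a discrete weak Chebyshev space is close to a space with a basis of small overlap. A change of density then turns that basis into a $\beta$-pair. The starting point is an inequality for minors.

**Lemma 3.** *Let $G$ be a totally nonnegative $2k\times2k$ matrix with entries at most $1$, where $k\ge2$. Let $\delta$ be the product of the determinants of its upper right and lower left $k\times k$ blocks. Then $\delta\le2^{-k(k-1)/6}$.*

*Proof.* By Whitney's theorem and rescaling, we may take $G$ totally positive. Let $\Delta_r(i,j)$ be the minor on rows $i+1,\dots,i+r$ and columns $j+1,\dots,j+r$, with $\Delta_0=1$. Put

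$$\xi_r(i,j)=\frac{\Delta_r(i+1,j)\Delta_r(i,j+1)}{\Delta_r(i,j)\Delta_r(i+1,j+1)},\qquad \eta_r(i,j)=\frac{\Delta_{r+1}(i,j)\Delta_{r-1}(i+1,j+1)}{\Delta_r(i,j)\Delta_r(i+1,j+1)}.$$

The Desnanot–Jacobi identity states that $\xi+\eta=1$. Hence $\xi,\eta\in(0,1)$ and $\xi\eta\le1/4$. Telescoping gives

$$\prod_{i\le a<i'}\ \prod_{j\le b<j'}\xi_r(a,b)=\frac{\Delta_r(i',j)\Delta_r(i,j')}{\Delta_r(i,j)\Delta_r(i',j')}, \tag{4}$$

$$\Delta_l(i,j)=\prod_{a=0}^{l-1}\Delta_1(i+a,j+a)\ \prod_{r=1}^{l-1}\prod_{a=0}^{l-1-r}\eta_r(i+a,j+a). \tag{5}$$

Every factor in (5) is at most $1$. Thus $\Delta_l(i,j)\le\Delta_r(i+a,j+a)\le1$ whenever $0\le a\le l-r$.

Let $1\le r\le k$ and $0\le i,j\le k-r$. Apply the last inequality to the two corner blocks, and then (4) with $i'=j+k$ and $j'=i+k$:

$$\delta\le\Delta_r(j+k,j)\Delta_r(i,i+k)\le\Delta_r(i,j)\Delta_r(j+k,i+k)\le\Delta_r(i,j). \tag{6}$$

Now multiply $\xi_r(i,j)\eta_r(i,j)$ over the $(k-1)k(2k-1)/6$ triples with $1\le r<k$ and $0\le i,j<k-r$. For each of the $k-1$ values of $r$, the product of the $\xi$'s is at least $\delta^2$, by (4) and (6). For each of the $2k-3$ values of $j-i$, the product of the $\eta$'s is at least $\delta$, by (5) and (6). Hence

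$$\delta^{4k-2}\le\delta^{4k-5}\le4^{-(k-1)k(2k-1)/6},$$

which gives the claim. ∎

For the next two lemmas, let the columns of $V\in\mathbb R^{N\times n}$ be a basis of a weak Chebyshev space $Y$. Choose a set $I$ of $n$ rows maximizing $|\det V_I|$. Put $H=VV_I^{-1}$, with columns indexed by $I$. Then $H_I=\mathrm{Id}$, and $|H_{si}|\le1$ by Cramer's rule. All $n\times n$ minors of $H$ are nonnegative by the Gantmacher–Krein theorem. We write $H[J,J']$ for the submatrix with rows $J$ and columns $J'\cap I$.

Fix $k\ge2$ and set $\theta=2^{-(k-1)/12}$.

**Definition 4 (Coupling rank).** For disjoint $J,J'\subseteq[N]$, let $\tau(J,J')$ be the least $r$ such that each of $H[J,J']$ and $H[J',J]$ is entrywise within $\theta$ of a matrix of rank at most $r$.

The function $\tau$ is symmetric. It is monotone and subadditive in each argument, by restricting and stacking approximants. It is at most $1$ if either argument is a singleton. We regard $[N]$ as a cycle and call its cyclic intervals *arcs*.

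**Lemma 4.** *If $J_1,J_2,J_3,J_4$ are disjoint arcs in cyclic order, then $\tau(J_1,J_3)\le k$ or $\tau(J_2,J_4)\le k$.*

*Proof.* We first note that a matrix whose $k\times k$ minors are at most $\theta^k$ in modulus is entrywise within $\theta$ of a matrix of rank less than $k$. Let $m_r$ be its largest $r\times r$ minor in modulus, with $m_0=1$, and $m_r=0$ if there is none. Take the least $r\ge0$ with $m_{r+1}\le\theta^{r+1}$. Then $r<k$ and $m_r\ge\theta^r$. The Schur complement of a submatrix attaining $m_r$ has entries of modulus at most $m_{r+1}/m_r\le\theta$. Subtracting it leaves a matrix of rank $r$.

Suppose that the lemma fails. Then each of the two pairs of arcs supplies a $k\times k$ minor of modulus greater than $\theta^k$. The two arcs containing the columns of these minors are neighbors among the four, so we may label them $J_1,J_2$. The rows of these minors lie outside $I$, because $H_I=\mathrm{Id}$.

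Moving the first row of $V$ to the end and multiplying it by $(-1)^{n-1}$ preserves the common sign of the maximal minors. It changes $H$ only by reindexing and by signs of rows and columns. We may therefore assume that $J_1<J_2<J_3<J_4$.

Put $\nu(s)=\#(I\cap[s])$. Take any columns $i_1<\dots<i_r$ in $I$ and any rows $s_1>\dots>s_r>i_r$ outside $I$. Replace $i_a$ by $s_a$ in the increasing list of $I$. The resulting list has

$$\binom r2+\sum_{a=1}^r\big(\nu(s_a)-\nu(i_a)-(r-a)\big)=\sum_{a=1}^r\big(\nu(s_a)-\nu(i_a)\big)$$

inversions. The rows of $H$ in that order have determinant $\det(H_{s_ai_b})_{a,b}$. Since the maximal minors of $H$ are nonnegative,

$$\det\big((-1)^{\nu(s_a)+\nu(i_b)}H_{s_ai_b}\big)_{a,b}\ge0.$$

Arrange the $2k$ columns of our two minors in increasing order and their $2k$ rows in decreasing order, and apply these signs. The result is totally nonnegative with entries at most $1$. Its upper right block comes from $H[J_4,J_2]$ and its lower left block from $H[J_3,J_1]$. Thus $\delta>\theta^{2k}=2^{-k(k-1)/6}$, contradicting Lemma 3. ∎

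**Lemma 5.** *Let $r_0=k(1+2\lceil\log_2N\rceil)$. There is a rooted binary tree of depth at most $C\log(2N)$ whose nodes are labeled by sets $S\subseteq[N]$, such that:*

1. *the root is $[N]$, and each leaf has at most three points;*
2. *the children of $S$ are disjoint subsets of $S$ that together omit at most two of its points;*
3. *$\tau(S,[N]\setminus S)\le24r_0$ at every node.*

*Proof.* Each node $S$ will carry a partition of the cycle into arcs, called *items*. The items are the singletons of $S$, together with *holes* $K$ that are disjoint from $S$ and satisfy $\tau(S,K)\le r_0$. The root has no holes.

Suppose that $\#S\ge4$. Mark the singletons of $S$ if its depth is even, and mark its holes if the depth is odd. Let $h$ items be marked. Group the items into four consecutive nonempty arcs, each containing at least $\lfloor h/4\rfloor$ marked items. By Lemma 4, we can label these arcs cyclically so that $\tau(J_1,J_3)\le k$.

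While $J_2$ has more than one item, split it into consecutive arcs $J_2',J_2''$ whose numbers of items differ by at most one. Apply Lemma 4 to $J_1,J_2',J_2'',J_3$. If $\tau(J_1,J_2'')\le k$, transfer $J_2''$ to $J_3$. Otherwise $\tau(J_2',J_3)\le k$, and we transfer $J_2'$ to $J_1$. Each transfer raises $\tau(J_1,J_3)$ by at most $k$. Treat $J_4$ in the same way. At the end, $J_2$ and $J_4$ are single items and $\tau(J_1,J_3)\le r_0$.

The children are $S\cap J_1$ and $S\cap J_3$. The first keeps the items in $J_1$ and receives the holes $J_2,J_3,J_4$. These satisfy the required bound, since each of $J_2,J_4$ is a singleton or a former hole. The second child is treated symmetrically.

Each child keeps at most $h-\lfloor h/4\rfloor$ marked items and receives three holes. By induction, there are at most $21$ holes at even depth and at most $24$ at odd depth. Subadditivity gives property 3. Every step from even depth multiplies $\#S$ by at most $6/7$, which bounds the depth. ∎

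The next lemma supplies the change of density.

**Lemma 6.** *Let $y_1,\dots,y_n\in\mathbb R^N$ be linearly independent, with $y_j$ supported in $S_j$. Suppose that for $i<j$, either $S_i\subseteq S_j$ or $S_i\cap S_j=\emptyset$. Suppose also that each index lies in $S_j$ for at most $\Lambda$ values of $j$. Then the span of the $y_j$ has a $(\Lambda+1)$-pair.*

*Proof.* Let $\mathcal W$ be the compact convex set of weights $w\in\mathbb R^N$ with $\sum_sw_s=1$ and $w_s\ge1/(N(\Lambda+1))$. For $w\in\mathcal W$, apply the Gram–Schmidt process to the $y_j$ in the inner product

$$\langle y,y'\rangle_w=\sum_s y(s)y'(s)/w_s.$$

The resulting orthonormal vectors $\psi_j$ depend continuously on $w$. By induction, $\psi_j$ is supported in $S_j$: each earlier $\psi_i$ either is supported there or has support disjoint from that of $y_j$.

Put $\mu_s=\sum_j\|\psi_j\|_1|\psi_j(s)|$. The Cauchy–Schwarz inequality gives

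$$\sum_s\mu_s=\sum_j\|\psi_j\|_1^2\le\sum_j\sum_{s\in S_j}w_s\le\Lambda.$$

Hence the continuous map

$$w\mapsto\left(\frac{\mu_s+1/N}{1+\sum_{s'}\mu_{s'}}\right)_{s\in[N]}$$

sends $\mathcal W$ into itself. By Brouwer's theorem it has a fixed point, at which $\mu_s\le(\Lambda+1)w_s$ for all $s$.

For this weight, set $Fe_j=\psi_j/\|\psi_j\|_1$ and $(Uy)_j=\|\psi_j\|_1\langle y,\psi_j\rangle_w$. Then $UF=\mathrm{Id}$, $\|F\|=1$, and $\|U\|=\max_s\mu_s/w_s\le\Lambda+1$. ∎

**Theorem 1 (Weak Chebyshev spaces).** *Every $n$-dimensional weak Chebyshev space $X\subseteq L^1[0,T]$ has a $C\log^3(2n)$-pair. In particular, its Banach–Mazur distance to $\ell_1^n$ is at most $C\log^3(2n)$.*

*Proof.* *Step 1: discretization.* Let $g_1,\dots,g_n$ be an Auerbach basis of $X$, and put $g=\sum_i|g_i|$. Then $\int_0^T g=n$, and $|f|\le\|f\|_1g$ for $f\in X$. Partition $[0,T]$ into $N=2n^2$ intervals, on each of which $g$ has integral $1/(2n)$. Let $E:L^1\to\ell_1^N$ list the integrals over these intervals, so that $\|E\|\le1$.

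A function $f\in X$ takes both signs in at most $n-1$ of the intervals. Therefore

$$\|Ef\|_1\ge\|f\|_1-\frac{n-1}{2n}\|f\|_1\ge\frac12\|f\|_1. \tag{7}$$

Thus $Y=EX$ has dimension $n$. It is weak Chebyshev, since $Ef$ has no more sign changes than $f$. Form $H$ for this space and take $k=37+\lceil48\log_2n\rceil$, so that $\theta\le1/(8n^4)$. Take the tree of Lemma 5.

*Step 2: a basis of small overlap.* At each node $S$, let $L_S$ be a matrix of rank at most $24r_0$ that is entrywise within $\theta$ of $H[[N]\setminus S,S]$. At the root, $L_S=0$.

We assign vectors of $\mathbb R^I$ to the nodes, from the leaves upward. Let $O_S$ be the orthogonal complement in $\mathbb R^{S\cap I}$ of the vectors assigned to proper descendants of $S$. Assign to $S$ an orthonormal basis of $O_S\cap\ker L_S$.

The vectors assigned to $S$ and its descendants then span a subspace of codimension at most $24r_0$ in $\mathbb R^{S\cap I}$. By properties 1 and 2 of the tree, $\dim O_S\le48r_0+3$ at every node. At the root, the process completes an orthonormal basis $a_1,\dots,a_n$ of $\mathbb R^I$.

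Number this basis with descendants first, and let $S_j$ be the node of $a_j$. Let $y_j$ equal $Ha_j$ on $S_j$ and zero elsewhere. The restriction of $y_j$ to $I$ is $a_j$, so the $y_j$ are linearly independent. They satisfy the hypotheses of Lemma 6 with

$$\Lambda\le\min\{n,\ (48r_0+3)\,C\log(2N)\}\le C'\log^3(2n).$$

Their span $\tilde Y$ therefore has a pair $(\tilde F,\tilde U)$ with $\|\tilde F\|=1$ and $\|\tilde U\|\le\Lambda+1\le2n$.

*Step 3: removing the truncation.* Since $L_{S_j}a_j=0$, we have $\|Ha_j-y_j\|_1\le N\theta\sqrt n$. For $y=\sum_j\alpha_jy_j$, we also have

$$\|\alpha\|_1\le\sqrt n\,\|\alpha\|=\sqrt n\,\big\|y|_I\big\|\le\sqrt n\,\|y\|_1.$$

So the linear map $\Phi:\tilde Y\to Y$ given by $\Phi y_j=Ha_j$ satisfies

$$\|\Phi y-y\|_1\le Nn\theta\|y\|_1\le\|y\|_1/(4n).$$

Put $F=\Phi\tilde F$. Then $\|F\|\le5/4$ and $\|\tilde UF-\mathrm{Id}\|\le1/2$. Hence $U=(\tilde UF)^{-1}\tilde U$ satisfies $UF=\mathrm{Id}$ and $\|U\|\le2(\Lambda+1)$. By (7), the maps $(E|_X)^{-1}F$ and $UE$ form a $5(\Lambda+1)$-pair for $X$. ∎

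We can now give the upper bound for Problem 1.

**Theorem 2 (Slimming in adapted coordinates).** *Consider (1) with $m=1$. Let $q$ be the number of eigenvalues of $A$, with multiplicity, for which $|\operatorname{Im}\lambda|>\pi/T$. There is a hyperrectangular deviation bound $P$, depending only on $(A,B,T)$, such that (3) holds with*

$$\kappa=C(q+1)\log^3(2n).$$

*In particular, if $A$ has real spectrum, then $\kappa^*\le C\log^3(2n)$ for every $T$.*

*Proof.* Let $\chi$ be the monic polynomial of least degree with $\chi(A)B=0$. Then $X\subseteq\ker\chi(\mathrm D)$. Both spaces have dimension $\deg\chi$, the rank of the Kalman matrix, so they are equal. The polynomial $\chi$ divides the characteristic polynomial of $A$. By Lemma 2, $X$ therefore contains a weak Chebyshev subspace of codimension at most $q$.

Theorem 1 gives a pair $(F,U)$ for this subspace with $\|F\|\le1$ and $\|U\|\le\beta=C\log^3(2n)$. If the subspace is trivial, take zero maps.

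The space $X\cap\ker U$ has dimension at most $q$. By the theorems of Auerbach and Hahn–Banach, it has a pair $(F_1,U_1)$ with $\|F_1\|\le1$ and $\|U_1\|\le q$. The maps

$$(\alpha,\alpha')\mapsto F\alpha+F_1\alpha',\qquad f\mapsto\big(Uf,\ U_1(f-FUf)\big)$$

form a $(\beta+q+q\beta)$-pair for $X$. Now apply Lemma 1. ∎

The same coordinates give a linear steering law whose peak input is nearly minimal.

**Corollary 1.** *In the setting of Theorem 2, there is a linear map $\zeta\mapsto u_\zeta$ on the span of $Z$ such that $z(u_\zeta)=\zeta$ and*

$$\|u_\zeta\|_\infty\le\kappa\min\{\|u\|_\infty:z(u)=\zeta\}.$$

*Proof.* With the $u_j$ of Lemma 1, write $\zeta=\sum_j\alpha_jz(u_j)$ and put $u_\zeta=\sum_j\alpha_ju_j$. If the minimum equals $\lambda$, then $\zeta\in\lambda Z\subseteq\lambda P$, so $|\alpha_j|\le\lambda$ for all $j$. ∎

Our lower bounds rest on a standard trace argument, which is valid for any $m$.

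**Lemma 7.** *Let $R:\mathbb R^r\to X$ and $Q:X\to\mathbb R^r$ be linear, with $QR=\mathrm{Id}$, $\|R\alpha\|_1\le a\|\alpha\|$ and $\|Qf\|\le b\|f\|_1$. Then $\kappa^*\ge\sqrt{2r/\pi}/(ab)$.*

*Proof.* Let $Z\subseteq P\subseteq\kappa Z$, with $P=M\prod_i[-\rho_i,\rho_i]$. The formula $\Gamma f_p=(\rho_i(M^{\mathsf T}p)_i)_{i:\rho_i>0}$ defines a bijection of $X$ onto a space $\ell_1^{n'}$, with $\|f\|_1\le\|\Gamma f\|_1\le\kappa\|f\|_1$.

Let $g_i^{\mathsf T}$ be the rows of $\Gamma R$, and let $\gamma$ be a standard Gaussian vector in $\mathbb R^r$. The columns of $Q\Gamma^{-1}$ have norm at most $b$, so

$$r=\operatorname{tr}(Q\Gamma^{-1}\Gamma R)\le b\sum_i\|g_i\|=b\sqrt{\pi/2}\ \mathbb E\|\Gamma R\gamma\|_1\le ab\kappa\sqrt{\pi r/2}.\qquad∎$$

**Corollary 2.** *Let $m=1$, let $A$ have real spectrum, and let $(A,B)$ be controllable. Then every ellipsoidal deviation bound has conservatism at least $c\sqrt n/\log^3(2n)$.*

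*Proof.* Suppose that an ellipsoid with support function $\|Wp\|$ lies between $Z$ and $\kappa Z$. By controllability, $W$ and $p\mapsto f_p$ are invertible. Lemma 7, with $Qf_p=Wp$ and $R=Q^{-1}$, gives $\kappa\kappa^*\ge\sqrt{2n/\pi}$. Now use Theorem 2. ∎

*Remark 1.* Theorem 2 describes a growth rate. With the constants in our proof, it improves on the elementary bound $\kappa^*\le n$ only for very large $n$. Lemma 6 uses a fixed point, and we do not claim an efficient algorithm for finding the coordinates.

## IV. Examples

We consider three systems. The first shows that a change of coordinates is needed and that some power of $\log n$ must remain. The other two show that neither the spectral condition nor the restriction to one impaired actuator can be dropped.

### A. Chain of Integrators

Consider the lower triangular system

$$\dot x_1=u,\qquad\dot x_{i+1}=x_i\quad(1\le i<n), \tag{8}$$

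with $T=1$. Here $f_p(t)=\sum_ip_it^{i-1}/(i-1)!$, so $X$ consists of the polynomials of degree less than $n$. Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$.

**Proposition 1.** *For (8) with $n\ge2$:*

*(i) every axis-aligned hyperrectangular deviation bound has conservatism at least*

$$\kappa_n=\frac{\mathsf T_n(3)-1}{2n}\sim\frac{(3+2\sqrt2)^n}{4n};$$

*(ii) $c\sqrt{\log n}\le\kappa^*\le C\log^3(2n)$.*

*Proof.* (i) Write $\mathsf T_n(2t-1)=\sum_{i=0}^n\alpha_it^i$, and let $f_p$ be its derivative. Then $h_Z(p)=2n$, the total variation of $\mathsf T_n$ on $[-1,1]$. The $\alpha_i$ alternate in sign, since all roots are positive. An axis-aligned $P\supseteq Z$ has $\rho_i\ge1/i!$, and $p_i=i!\,\alpha_i$. Hence

$$h_P(p)\ge\sum_{i\ge1}|\alpha_i|=\mathsf T_n(3)-1.$$

(ii) The upper bound is Theorem 2. For the lower bound, the map

$$f\mapsto g(\vartheta)=\tfrac12f\big(\tfrac{1+\cos\vartheta}2\big)\sin\vartheta$$

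is an isometry of $X$ onto the sine polynomials $\sum_{j=1}^n\alpha_j\sin j\vartheta$ in $L^1[0,\pi]$.

We use the classical Paley projection. Paley's inequality [8] states that $\big(\sum_{l\ge0}|\hat h(2^l)|^2\big)^{1/2}\le C\|h\|_{L^1[0,2\pi]}$ for every trigonometric polynomial $h$ without negative frequencies. Take $h=2\mathrm i\,e^{\mathrm in\vartheta}g$. Then $\hat h(2^l)=-\alpha_{n-2^l}$ whenever $2^l<n$. Thus $Qf=(\alpha_{n-2^l})_{1\le2^l<n}$ has norm at most an absolute constant.

Let $R$ set all the other coefficients to zero. Its norm is at most an absolute constant by the Cauchy–Schwarz inequality. Lemma 7 applies with $r=\lceil\log_2n\rceil$. ∎

With a single initial state and no other inputs, $\mathbb X_0$ is a translate of $Z$. By symmetry and convexity, the slimmed set is then empty unless $\epsilon P\subseteq Z$. Since $\kappa_5=336.2$, a loss of $0.3\%$ in authority already empties every axis-aligned approximation for five integrators.

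### B. Bank of Oscillators

**Proposition 2.** *Let $m=1$, $T=2\pi$ and $n$ be even. Let $(A,B)$ be controllable, with eigenvalues $\pm\mathrm i2^l$, $1\le l\le n/2$. Then $\kappa^*\ge c\sqrt n$.*

*Proof.* The space $X$ is spanned by the functions $\cos2^lt$ and $\sin2^lt$. On such lacunary sums, the $L^1$ norm is equivalent to the Euclidean norm of the coefficients, with absolute constants [8, Ch. V]. Apply Lemma 7 to the coefficient map. ∎

### C. Two Impaired Actuators

A second actuator can make a nilpotent system imitate a bank of oscillators.

**Proposition 3.** *Let $s>2$ and $T=2\pi$, and let $A$ be the state matrix of (8). For every $n$ there is $B\in\mathbb R^{n\times2}$ for which $\kappa^*\ge c_sn^{1/s}$, where $c_s>0$ depends only on $s$.*

*Proof.* Since $\kappa^*\ge1$, we may assume that $n$ is large. Put $W=\lfloor n/40\rfloor$ and $r=\lceil W^{2/s}\rceil$. By Bourgain's theorem [18], there is a set $\Omega\subseteq[W]$ of size $r$ such that

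$$\Big\|\sum_{\omega\in\Omega}a_\omega e^{\mathrm i\omega t}\Big\|_{L^s}\le C_s\|a\|\qquad\text{for all }a\in\mathbb C^\Omega.$$

Let $g_\alpha$ be the real combination of the functions $\cos\omega t,\sin\omega t$ ($\omega\in\Omega$) with coefficients $\alpha\in\mathbb R^{2r}$. Hölder's inequality then gives $\|\alpha\|\le C_s'\|g_\alpha\|_1$.

Put $\chi(\lambda)=\prod_{\omega\in\Omega}(\lambda^2+\omega^2)$ and $B=[\,e_1\ \ 4^r\chi(A)e_1\,]$. Then $X$ consists of the pairs $(f,4^r\chi(\mathrm D)f)$, where $f$ is a polynomial of degree less than $n$.

Let $Q$ send such a pair to the unique $\alpha$ for which $g_\alpha$ and $f$ have the same derivatives of orders $0,\dots,2r-1$ at zero. The difference $f-g_\alpha$ is the convolution of $\chi(\mathrm D)f$ with the $r$ kernels $\omega^{-1}\sin\omega t$. Each kernel has $L^1[0,2\pi]$ norm at most $4$. Therefore

$$\|g_\alpha\|_1\le\|f\|_1+4^r\|\chi(\mathrm D)f\|_1,$$

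and $\|Q\|\le C_s'$.

Let $R\alpha$ be the pair associated with the Taylor polynomial $f$ of $g_\alpha$ at zero, of degree $n-1$. Then $QR=\mathrm{Id}$. For $j\le2r$ we have $n-j\ge38W$. Taylor's theorem and the inequality $l!\ge(l/e)^l$ give, on $[0,2\pi]$,

$$|\mathrm D^j(f-g_\alpha)|\le\sqrt r\,\|\alpha\|\,W^j\frac{(2\pi W)^{n-j}}{(n-j)!}\le\sqrt r\,\|\alpha\|\,W^j2^{-38W}.$$

Since $\chi(\mathrm D)g_\alpha=0$, it follows that

$$|4^r\chi(\mathrm D)f|\le\sqrt r\,(8W^2)^r2^{-38W}\|\alpha\|.$$

The coefficient on the right tends to zero, because $r\log W=o(W)$. Thus $\|R\|\le C$ for large $n$, and Lemma 7 gives the claim. ∎

## V. Conclusion

For linear systems with real spectrum and one impaired actuator, hyperrectangular slimming in suitable coordinates overstates the fault by at most $C\log^3(2n)$. In the controllable case, this is asymptotically better than every ellipsoid. It supports the preference for hyperrectangles in [1], provided that the coordinates are adapted: in the original coordinates, the loss can be exponential even for a lower triangular system.

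Two questions remain open. The worst case in this class lies between $c\sqrt{\log n}$ and $C\log^3(2n)$, and we have not determined the exponent. We also do not know whether coordinates attaining our bound can be computed in polynomial time.

## Appendix: Time-Varying Cascades

Theorem 1 and the proof of Lemma 1 do not use time invariance. Consider

$$\dot x_1=a_1(t)x_1+b_1(t)u,\qquad \dot x_i=a_i(t)x_i+b_i(t)x_{i-1}\quad(2\le i\le n),$$

with continuous coefficients and nowhere vanishing $b_i$. The switching functions are $b_1p_1$, where $\dot p_i=-a_ip_i-b_{i+1}p_{i+1}$ for $i<n$ and $\dot p_n=-a_np_n$.

If $p_1$ has $n$ zeros, Rolle's theorem gives $n-i+1$ zeros of $p_i$ for each $i$. Then $p_n,p_{n-1},\dots,p_1$ vanish identically, in that order. The switching functions therefore form an $n$-dimensional weak Chebyshev space, and $\kappa^*\le C\log^3(2n)$ for these systems as well.
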